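# The Optimal Trajectory Length for Nonconvex Composite $\ell_0$ Penalized Problems on a Bounded Box

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dry friction leads first-order methods to an $\epsilon$-stationary point along a trajectory of length $O(1/\epsilon)$, with no Kurdyka–Łojasiewicz assumption. We determine how short such a trajectory can be over all algorithms, when every evaluation point counts as an iterate. The problem is to minimize, over a bounded box of fixed dimension $n\ge2$, a Heaviside penalty plus a possibly nonconvex function with Lipschitz derivatives up to order $r-1\ge1$. For deterministic algorithms, the optimal worst-case length is of order $\epsilon^{-(n-2)/(n+r-2)}$. For randomized algorithms, the optimal expected length is of order $\epsilon^{-(n-2)/(n+2r-2)}$, up to a factor $\log(1/\epsilon)$. The upper bounds use only values and gradients. The lower bounds hold for every local oracle, and already for smooth minimization on a cube. Thus the length can stay bounded in the plane, grows polynomially for every algorithm when $n\ge3$, and is then reduced by randomization. The exponent $1$ of dry friction is the best one valid in all dimensions.

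## 1 Introduction

This paper concerns the problem
$$
\min_{x\in\Omega}\ F(x):=f(x)+\lambda_1\|x_+\|_0+\lambda_2\|x_-\|_0 ,\tag{1}
$$
where $\|x_+\|_0$ and $\|x_-\|_0$ count the positive and negative entries of $x\in\mathbb R^n$, $\lambda_1>0$, $\lambda_2\ge0$, and
$$
\Omega=\prod_{i=1}^n[l_i,u_i],\qquad -1\le l_i\le0\le u_i\le1,\quad l_i<u_i .
$$
The loss $f$ is smooth and need not be convex. The choice $\lambda_1=\lambda_2$ gives the $\ell_0$ penalty. The choice $\lambda_2=0$, $\Omega=[-1,0]^n$ gives smooth minimization on a cube.

Finite length, that is, $\sum_k\|x^{k+1}-x^k\|<\infty$, is usually derived from one of two hypotheses. The first is the Kurdyka–Łojasiewicz (KŁ) property [5, 11]. The second is convexity in finite dimension [8, 9, 13]. Without such hypotheses, a bounded gradient trajectory of a $C^\infty$ function can have infinite length [1]. The critical Nesterov flow can have infinite length even on a convex function [15].

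Adly and Attouch [3] found a third route, which changes the algorithm instead of restricting the function. A dry friction term forces finite length, and in exchange the limit is only approximately critical; see also [2]. Wu, Wei and Bian [17] combined this idea with hard thresholding for problem (1). With friction coefficient $\epsilon>0$, their iterates converge to an $\epsilon$-stationary point and satisfy
$$
\sum_k\|x^{k+1}-x^k\|\le\frac{F(x^0)-\inf_\Omega F}{\epsilon}.\tag{2}
$$
They assume that $f$ is convex, but their proof of (2) does not use it. The bound blows up as $\epsilon\to0$. This raises the question studied here: *without convexity or the KŁ property, how much length must an algorithm spend to reach accuracy $\epsilon$?*

The works above bound the length of particular methods. Complexity theory does treat all algorithms, but it counts evaluations. For stationary points in fixed dimension, that theory was started by Vavasis [16] and developed by Bubeck and Mikulincer [7], Hollender and Zampetakis [10], and the recent preprint [19]. The two costs behave differently. On a square, the number of evaluations must grow polynomially in $1/\epsilon$ [16], whereas we show that the length can stay bounded. Movement costs are well studied for convex problems, for instance in nested convex body chasing [6]. We know of no earlier determination of the optimal length for nonconvex problems.

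Fix integers $n,r\ge2$, and suppose that $f$ and its derivatives up to order $r-1$ are $1$-Lipschitz on $\Omega$. Let $\mathcal L_{\rm det}(\epsilon)$ be the least worst-case length with which a deterministic algorithm reaches an $\epsilon$-stationary point no worse than $x^0$. Every evaluation point counts as an iterate, and computation is free. Let $\mathcal L_{\rm ran}(\epsilon)$ be the corresponding expected length for randomized algorithms. Our results are as follows, where $0<\epsilon\le1/2$ and $c,C>0$ depend only on $n$ and $r$.

(i) The deterministic problem is settled up to constants:
$$
c\,\epsilon^{-\frac{n-2}{n+r-2}}\le\mathcal L_{\rm det}(\epsilon)\le C\,\epsilon^{-\frac{n-2}{n+r-2}}.\tag{3}
$$

(ii) The randomized problem is settled up to a logarithm:
$$
c\,\epsilon^{-\frac{n-2}{n+2r-2}}\le\mathcal L_{\rm ran}(\epsilon)\le C\,\epsilon^{-\frac{n-2}{n+2r-2}}\log(1/\epsilon).\tag{4}
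$$

(iii) When $\lambda_2>0$, the upper bounds hold with $n$ replaced by $\max\{2,\|x^0\|_0\}$, also in the constants.

For a Lipschitz gradient ($r=2$), the two exponents are $1-\frac2n$ and $1-\frac4{n+2}$. For every $r$, both vanish at $n=2$, are positive and distinct for $n\ge3$, and tend to $1$ as $n\to\infty$. So the exponent in (2) can be improved in each fixed dimension, but no algorithm improves it uniformly in the dimension.

Several ingredients come from earlier work. The deterministic algorithm is the cut-and-flow scheme of [7], with polynomial interpolation and a mesh tuned to length. The randomized algorithm uses Aldous's idea of starting from the best random sample [4], and a second-moment estimate for random lines in the spirit of [14]. Its new element is a flooding procedure that encloses a sublevel component without exploring its volume.

The lower bounds hide a valley in a sloping background, as in [16]. They draw on adversaries for discrete local search [12] and on the use of a coordinate as a clock [18]. Two further requirements arise here. The hidden path must be comparable in length to the walk that it forces, because its length determines $\epsilon$. It must also climb the background steadily, so that the walls of the valley contain no saddle points.

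Section 2 fixes the model. Section 3 reduces problem (1) to a smooth problem on a box and shows how to localize its stationary points. Section 4 gives the two algorithms, and Section 5 proves the lower bounds.

## 2 Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms. A *box* is a product of compact intervals, some of which may be single points. Its normal cone at $x$ is $\mathcal N_K(x)$, where $K$ denotes the box. The letters $c,C$ denote positive constants that depend only on the dimension and on $r$, and may change from line to line.

**Definition 1.** For an integer $r\ge2$, the class $\mathcal F_r(\Omega)$ consists of the functions $f$ that are $C^{r-1}$ near $\Omega$ and for which $D^jf$ is $1$-Lipschitz on $\Omega$ for $0\le j\le r-1$.

**Definition 2.** A *deterministic algorithm* is given $r,\epsilon,\Omega,\lambda_1,\lambda_2$ and $x^0\in\Omega$, and generates points $x^1,x^2,\ldots\in\Omega$. The point $x^{k+1}$, or the decision to stop and output $x^k$, depends on $f$ only through its germs at $x^0,\dots,x^k$. A *randomized algorithm* also depends, measurably, on a random seed.

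The *length* of a run is $\sum_k\|x^{k+1}-x^k\|$. Its *trajectory* $X_f:[0,\infty)\to\Omega$ is the polygon through the iterates, parametrized by arc length. If the length is finite, $X_f$ is extended continuously by a constant.

**Lemma 2.1.** *For a deterministic algorithm, if $f$ and $\tilde f$ agree near $X_f([0,s])$, then $X_{\tilde f}=X_f$ on $[0,s]$.*

*Proof.* By induction, the two runs share every iterate reached within arc length $s$, as well as the decision taken at each such iterate. ∎

**Lemma 2.2.** *Let $f\in\mathcal F_r(\Omega)$, and let $Q\subseteq\Omega$ be a box of dimension $m$. From the values of $f$ at $r^m$ points of $Q$, one can determine $p_Q\in Q$ such that*
$$
f(p_Q)\le\min_Qf+C_1(\operatorname{diam}Q)^r,
$$
*where $C_1$ depends only on $m$ and $r$.*

*Proof.* Let $I$ be tensor-product Lagrange interpolation with $r$ equally spaced nodes in each of the $m$ directions. Its norm $\Lambda$ on $C(Q)$ depends only on $m$ and $r$. A Taylor polynomial of degree $r-1$ approximates $f$ on $Q$ within $(\operatorname{diam}Q)^r$ and is reproduced by $I$. Hence $|f-If|\le(1+\Lambda)(\operatorname{diam}Q)^r$ on $Q$. Take for $p_Q$ the lexicographically first minimizer of $If$ on $Q$, and put $C_1=2(1+\Lambda)$. ∎

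To *inspect* $Q$ means to visit these nodes and then evaluate
$$
v(Q):=f(p_Q).
$$
An inspection has length at most $C\operatorname{diam}Q$.

## 3 Characteristics of $\epsilon$-stationary points of problem (1)

A point $x$ of a box $K$ is *$\epsilon$-stationary for $(f,K)$* if
$$
0\in\nabla f(x)+\mathcal N_K(x)+[-\epsilon,\epsilon]^n .
$$
For $x\in\Omega$, put
$$
\Omega(x)=\begin{cases}\{y\in\Omega:\ y_i=0\text{ whenever }x_i=0\},&\lambda_2>0,\\ \{y\in\Omega:\ y_i\le0\text{ whenever }x_i=0\},&\lambda_2=0.\end{cases}
$$

**Definition 3.** A point $x\in\Omega$ is *$\epsilon$-stationary for problem (1)* if it is $\epsilon$-stationary for $(f,\Omega(x))$. A run *solves* the problem if it stops at such a point and $F(x)\le F(x^0)$.

For convex $f$, these are the $\epsilon$-local minimizers of [17]. We require $F(x)\le F(x^0)$ because the origin is always stationary when $\lambda_2>0$.

We define $\mathcal L_{\rm det}(\epsilon)$ as the infimum, over deterministic algorithms that solve every instance of (1) with $f\in\mathcal F_r(\Omega)$, of the supremum of their length over these instances. We define $\mathcal L_{\rm ran}(\epsilon)$ in the same way, using expected length and randomized algorithms that solve each instance almost surely.

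Given $x^0$, let $K$ be the box of all $y\in\Omega$ such that

- $y_i\le0$ whenever $x_i^0\le0$;
- if $\lambda_2>0$, also $y_i\ge0$ whenever $x_i^0\ge0$.

Its dimension $m$ equals $\|x^0\|_0$ if $\lambda_2>0$, and $n$ otherwise.

**Proposition 3.1.** *If $x$ is $\epsilon$-stationary for $(f,K)$ and $f(x)\le f(x^0)$, then $x$ is $\epsilon$-stationary for problem (1) and $F(x)\le F(x^0)$.*

*Proof.* The penalty at any point of $K$ is at most the penalty at $x^0$, so $F(x)\le F(x^0)$. If $x_i\ne0$, the $i$th factors of $K$ and $\Omega(x)$ coincide near $x_i$. If $x_i=0$, the $i$th factor of $\Omega(x)$ is contained in that of $K$. Hence $\mathcal N_K(x)\subseteq\mathcal N_{\Omega(x)}(x)$. ∎

Halving all edges of an $m$-dimensional box gives its $2^m$ *children*. The box $K$ and its descendants are called *dyadic*. A *trap* is a pair $(B,x)$ such that $B$ is dyadic, $x\in B$, and $f>f(x)$ on the boundary of $B$ relative to $K$. In particular, $(K,x^0)$ is a trap.

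Inside a trap we use the dry friction step without inertia:
$$
y^{k+1}=\arg\min_{y\in K}\Big\{\langle\nabla f(y^k),y-y^k\rangle+\tfrac12\|y-y^k\|^2+\tfrac\epsilon2\|y-y^k\|_1\Big\}.\tag{5}
$$
The routine $\mathrm{Descend}(y^0,\Delta)$ repeats (5) and makes two tests after each step. If $\|y^{k+1}-y^k\|\le\epsilon/4$, it *halts* the whole algorithm with output $y^{k+1}$. Otherwise, if $f(y^{k+1})<f(y^0)-\Delta$, it *returns* $y^{k+1}$.

**Proposition 3.2.** *Let $f\in\mathcal F_r(\Omega)$ and $\Delta>0$. Let $(B,x)$ be a trap, and let $y^0\in B$ satisfy $f(y^0)\le f(x)$. Then $\mathrm{Descend}(y^0,\Delta)$ ends after finitely many steps, and:*

*(i) its polygon lies in $B\cap\{f\le f(y^0)\}$ and has length at most $2\Delta/\epsilon+\operatorname{diam}B$;*

*(ii) if it halts, its output is $\epsilon$-stationary for $(f,K)$;*

*(iii) it halts whenever $\operatorname{diam}B\le\epsilon/4$.*

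*Proof.* The objective in (5) is convex and vanishes at $y^k$, so it is nonpositive on $[y^k,y^{k+1}]$. Since $\nabla f$ is $1$-Lipschitz,
$$
f(y)+\tfrac\epsilon2\|y-y^k\|_1\le f(y^k)\qquad\text{for all }y\in[y^k,y^{k+1}].\tag{6}
$$
Each step that does not halt therefore lowers $f$ by at least $\epsilon^2/8$, and the routine ends.

By (6), the polygon stays in $\{f\le f(y^0)\}$. It cannot meet the relative boundary of $B$, so it stays in $B$. Summing (6) bounds the total length of all steps but the last by $2\Delta/\epsilon$. Every step has length at most $\operatorname{diam}B$. This proves (i) and (iii).

The optimality condition of (5) gives
$$
0\in\nabla f(y^k)+(y^{k+1}-y^k)+[-\tfrac\epsilon2,\tfrac\epsilon2]^n+\mathcal N_K(y^{k+1}).
$$
Thus $y^{k+1}$ is stationary with tolerance $\epsilon/2+2\|y^{k+1}-y^k\|$, which proves (ii). ∎

**Remark 1.** If $m=0$, the point $x^0$ solves the problem. If $m=1$, a step (5) to the right gives $f'(y^{k+1})\le f'(y^k)+y^{k+1}-y^k\le-\epsilon/2$, and symmetrically for a step to the left. The steps never change direction, so iterating (5) until the halting test succeeds has length at most $2$.

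## 4 Algorithms and their length analysis

In this section $m\ge2$, and the constants depend only on $m$ and $r$. Note that $\operatorname{diam}K\le2\sqrt m$.

Both algorithms work in rounds, each of which replaces a trap by one of at most half the diameter. Fix a power of two $N\ge2$. In a round that starts from $(B,x)$, put $R=\operatorname{diam}B$, divide $B$ into $N^m$ congruent closed *cells*, and set $\Delta=C_1(R/N)^r$. By Lemma 2.2,
$$
f\ge v(Q)-\Delta\quad\text{on every cell }Q.\tag{7}
$$

A *block* is a dyadic box $D\subseteq B$ that is a union of cells. Its width $w(D)$ is the number of cells along an edge. Its *frame* is the set of cells that meet a facet of one of its children.

The frame has at most $Cw(D)^{m-1}$ cells, and it includes every cell outside $D$ that touches $D$. It is connected under the relation of touching, because the union of these facets is connected. Following a spanning tree, we can start anywhere in $D$, inspect the frame and come back, with length at most
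$$
C\,w(D)^{m-1}R/N.\tag{8}
$$

**Lemma 4.1.** *Let $z$ lie in a block $D$, and suppose that $f(z)<v(Q)-\Delta$ for every cell $Q$ in the frame of $D$. If $D'$ is a child of $D$ containing $z$, then $(D',z)$ is a trap.*

*Proof.* The frame covers the facets of $D'$, so $f>f(z)$ on them by (7). ∎

> **Algorithm 1: Cutting with dry friction.**
> Let $N$ be the least power of two with $N^{m+r-2}\ge1/\epsilon$. Start from $(B,x)=(K,x^0)$ and repeat the following steps.
>
> **Step 1.** Inspect the frame of $B$. Among $x$ and the points $p_Q$ found, let $y$ have the least value of $f$.
>
> **Step 2.** Move to $y$ and compute $z=\mathrm{Descend}(y,\Delta)$. Replace $B$ by a child containing $z$, and $x$ by $z$.

**Theorem 4.1.** *Let $m\ge2$, $f\in\mathcal F_r(\Omega)$ and $0<\epsilon\le1/2$. Algorithm 1 solves problem (1) with length at most $C\epsilon^{-(m-2)/(m+r-2)}$.*

*Proof.* By Proposition 3.2 and Lemma 4.1, each round either halts or produces a trap of half the diameter with a lower value of $f$. The algorithm therefore halts, and its output solves the problem by Proposition 3.1.

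By (8) and Proposition 3.2, a round has length at most
$$
C\big(R+RN^{m-2}+R^rN^{-r}/\epsilon\big)\le CRN^{m-2}.
$$
The diameters $R$ sum to at most $4\sqrt m$, and $N\le2\epsilon^{-1/(m+r-2)}$. ∎

For the randomized algorithm we sample along lines, since a line meets up to $N$ cells at a cost of only $CR$. Identify the cells with $\{0,\dots,N-1\}^m$. A *random line* $L$ is the set of cells of the form
$$
(t,\lfloor\xi+t\zeta\rfloor),\qquad t=0,\dots,N-1,
$$
where $\xi$ and $\zeta$ are independent and uniform on $[-N,N)^{m-1}$ and $[0,1)^{m-1}$, respectively. Indices outside the grid are discarded. The remaining values of $t$ form an interval, and consecutive cells touch. So $L$ can be inspected with length at most $CR$.

A set $S$ of cells is *thin* if each block $D$ contains at most $w(D)^{m-1}$ of its members. A block is *saturated* if it contains exactly that many.

**Lemma 4.2.** *Every thin set $S$ satisfies $\mathbb P(L\cap S\ne\emptyset)\ge c|S|N^{1-m}/\log N$.*

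*Proof.* Given $\zeta$, each cell belongs to $L$ with probability exactly $p=(2N)^{1-m}$. Suppose that distinct cells $a=(t,a')$ and $b=(s,b')$ both belong to $L$. Then $s\ne t$ and
$$
\|(s-t)\zeta-(b'-a')\|_\infty<1 .
$$
This forces $\|a-b\|_\infty=|s-t|$, and it confines $\zeta$ to a cube of side $2/|s-t|$. Hence
$$
\mathbb P(a,b\in L)\le p\,\big(2/\|a-b\|_\infty\big)^{m-1}.
$$
The cells $b$ with $2^i\le\|a-b\|_\infty<2^{i+1}$ lie in at most $5^m$ blocks of width $2^i$. As $S$ is thin,
$$
\sum_{b\in S\setminus\{a\}}\|a-b\|_\infty^{1-m}\le5^m\log_2N .
$$
So $Y=|L\cap S|$ satisfies $\mathbb EY=p|S|$ and $\mathbb EY^2\le Cp|S|\log N$. The claim follows from $(\mathbb EY)^2\le\mathbb P(Y>0)\,\mathbb EY^2$. ∎

Given a threshold $v^*$, call a cell $Q$ *low* if $v(Q)<v^*$. The following recursive procedure collects a thin set $S$ of low cells.

> **Flood$(Q)$.** Insert $Q$ into $S$. For each block that becomes saturated through this insertion, walk from $Q$ to its frame, inspect the frame, and walk back to $Q$. Whenever an inspected cell $Q'$ is low and lies in no currently saturated block, interrupt the walk, execute Flood$(Q')$, and resume.

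A cell is inserted only if no block containing it is saturated, so $S$ stays thin. An inserted cell is itself a saturated block. Hence no cell is inserted twice, and the procedure ends.

> **Algorithm 2: Random lines and flooding with dry friction.**
> Let $N$ be the least power of two with $N^{m/2+r-1}\ge1/\epsilon$, and put $M=\lceil N^{m/2-1}\log N\rceil$. Start from $(B,x)=(K,x^0)$ and repeat the following steps.
>
> **Step 1.** Inspect $M$ independent random lines. Let $v^*$ be the least value $v(Q)$ found, with $\min\emptyset=+\infty$. Among $x$ and the points $p_Q$ found, let $y$ have the least value of $f$.
>
> **Step 2.** Move to $y$ and compute $x'=\mathrm{Descend}(y,\Delta)$.
>
> **Step 3.** Set $S=\emptyset$ and execute Flood$(Q_0)$ for a cell $Q_0$ containing $x'$. Among $x'$ and the points $p_Q$ found in this step, let $y'$ have the least value of $f$.
>
> **Step 4.** Move to $y'$ and compute $z=\mathrm{Descend}(y',\Delta)$. Choose a saturated block containing $z$. Replace $B$ by a child of this block containing $z$, and $x$ by $z$.

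**Theorem 4.2.** *Let $m\ge2$, $f\in\mathcal F_r(\Omega)$ and $0<\epsilon\le1/2$. Algorithm 2 is well defined and always solves problem (1). Its expected length is at most $C\epsilon^{-(m-2)/(m+2r-2)}\log(1/\epsilon)$.*

*Proof.* We first show that a round which does not halt produces a trap. Step 2 gives $f(x')<v^*-\Delta$. By (7), every cell that meets
$$
E=B\cap\{f\le f(x')\}
$$
is low. In particular $Q_0$ is low, so all members of $S$ are low.

Let $W$ be the union of the saturated blocks at the end of Step 3. Every low cell inspected in that step is contained in $W$. It follows that $y'\in W$. Moreover, a low cell that is not contained in $W$ cannot touch $W$, since it would then belong to an inspected frame. Thus $W$ and the union of the remaining low cells are disjoint closed sets that cover $E$.

By Proposition 3.2, the descent polygon of Step 4 is a connected subset of $E$. It starts in $W$, so $z\in W$, and the block required in Step 4 exists. The frame of this block was inspected, and $f(z)<f(y')-\Delta$. Lemma 4.1 now gives a trap of diameter at most $R/2$. As in Theorem 4.1, the algorithm halts and solves the problem.

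Next we bound $|S|$, conditionally on the trap at the start of the round. Put $S=\emptyset$ if Step 2 halts. Let $L_0$ be one more independent random line. It contains a low cell only if the minimum of $v$ on $L_0$ is strictly smaller than on each of the other $M$ lines. By symmetry, this has probability at most $1/(M+1)$. On the other hand, $S$ is a thin set of low cells determined by those $M$ lines. Lemma 4.2 therefore yields
$$
\mathbb E|S|\le CN^{m-1}(\log N)/M.\tag{9}
$$

Saturated blocks of equal width share no cell, so
$$
\sum_{D\text{ saturated}}w(D)^{m-1}\le(1+\log_2N)|S|.
$$
Each of their frames is toured once. By (8), Step 3 has length at most $CR|S|(\log N)/N$. Together with (9) and Proposition 3.2, this bounds the expected length of the round by
$$
CR\Big(1+M+\frac{N^{m-2}\log^2N}{M}+\frac{N^{-r}}\epsilon\Big)\le CRN^{m/2-1}\log N .
$$
In round $j\ge0$ we have $R\le2^{1-j}\sqrt m$. Summing over $j$ and using $N\le2\epsilon^{-2/(m+2r-2)}$ completes the proof. ∎

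## 5 Lower bounds for all algorithms

Let $n\ge3$ and $d=n-1$, and write $x=(x',x_n)$ with $x'\in\mathbb R^d$. We take $\Omega=[-1,0]^n$ and $\lambda_2=0$. Then $F=f$ on $\Omega$ and $\Omega(x)=\Omega$.

### 5.1 A valley without spurious stationary points

For integers $N,H\ge1$, put $\Omega_N=[-2N,2N]^d\times[0,4N]$. A *layer* is a set $\mathbb Z^d\times\{z\}$. A nearest-neighbor path $\pi=(a_0,\dots,a_T)$ in $\mathbb Z^n$ is *$H$-admissible* if

- it is self-avoiding, lies in $[-N,N]^d\times[0,2N]$, and has $a_0=0$ and $a_1=e_n$;
- it never steps down, and it makes at most $H$ horizontal steps in each layer.

Such a path has $T\le4HN$.

**Lemma 5.1.** *There are $c_0,C_0>0$, depending only on $n$ and $r$, with the following property. For given $N$ and $H$, one can assign to each $H$-admissible path $\pi$ a function $U_\pi\in C^\infty(\mathbb R^n)$ such that:*

*(i) $\|D^jU_\pi\|\le C_0HN$ on $\Omega_N$ for $1\le j\le r$;*

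*(ii) every $c_0$-stationary point of $(U_\pi,\Omega_N)$ lies within distance $1$ of $a_T$;*

*(iii) if an $H$-admissible path $\pi'$ extends $\pi$, then $U_{\pi'}=U_\pi$ at all points at distance at least $2$ from the added vertices.*

*Proof.* **The tube.** Extend $\pi$ backward by $a_{-k}=-ke_n$, and let $\gamma$ be the piecewise linear curve with $\gamma(i)=a_i$. Let $\psi_0(i)$ be the number of horizontal steps made since the last vertical step, and interpolate $\psi_0$ linearly. Fix an even smooth probability density $\phi$ supported in $[-\frac18,\frac18]$. For $t<T-\frac18$, put
$$
\Gamma=\gamma*\phi,\qquad\psi=\psi_0*\phi,\qquad\mu=\langle\Gamma',e_n\rangle\in[0,1].
$$
The slope of $\psi_0$ is $1$ on horizontal edges and lies in $[-H,0]$ on vertical edges. Hence
$$
0\le\psi\le H,\qquad\psi'\ge(1-\mu)-H\mu,\tag{10}
$$
and the derivatives of $\psi$ up to order $r$ are bounded by $CH$.

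Each $\Gamma'(t)$ is a convex combination of two consecutive edge directions, which are equal or orthogonal. So $1/\sqrt2\le\|\Gamma'\|\le1$. Each higher derivative of $\Gamma$ is bounded independently of $\pi$. We also have
$$
\|\Gamma(t)-\Gamma(s)\|\ge\tfrac1{10}\min\{1,|t-s|\}.
$$
For $|t-s|\le\frac12$, this holds because only two consecutive edge directions are involved. For $|t-s|\ge\frac12$, it follows from $\|\gamma(t)-\gamma(s)\|\ge1/(2\sqrt2)$ and $\|\Gamma-\gamma\|\le\frac18$.

These bounds give a tubular neighborhood of uniform radius. That is, there is $\delta\in(0,\frac18)$, independent of $\pi$, $N$ and $H$, such that the representation
$$
x=\Gamma(t)+y,\qquad t<T-\tfrac18,\quad y\perp\Gamma'(t),\quad\rho:=\|y\|<3\delta
$$
is unique. Indeed, two such values of $t$ would differ by at most $60\delta$, and for small $\delta$ the function $s\mapsto\langle x-\Gamma(s),\Gamma'(s)\rangle$ is strictly decreasing between them.

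By the implicit function theorem, $t$ and $\rho^2$ are smooth on this open tube, with uniformly bounded derivatives of orders $1$ to $r$. Moreover,
$$
\nabla\rho^2=2y,\qquad\nabla t=\frac{\Gamma'}{\|\Gamma'\|^2-\langle y,\Gamma''\rangle}.
$$
Decreasing $\delta$, we may assume that $\omega:=\langle\nabla t,\Gamma'\rangle\in[\frac12,2]$.

**The function.** Put $\chi(\rho)=\exp(-\rho^2/(\delta^2-\rho^2))$ for $\rho<\delta$, and $\chi(\rho)=0$ otherwise. From $1-\chi\le\rho^2/(\delta^2-\rho^2)$ we obtain $|\chi'|\ge(2/\delta)\chi(1-\chi)$. In particular,
$$
|\chi'|\ge1-\chi\quad\text{wherever }\chi\ge\tfrac1{10}.\tag{11}
$$
Fix smooth cutoffs $\chi_1$ and $\eta$ with values in $[0,1]$. Let $\chi_1=1$ on $[0,\delta]$ and $\chi_1=0$ on $[2\delta,\infty)$. Let $\eta=1$ on $(-\infty,-\frac12]$ and $\eta=0$ on $[-\frac14,\infty)$. Choose $A=CH$ so large that $A\ge3H$ and $\|\nabla(\chi_1(\rho)\psi(t))\|\le A/2$ for every $H$-admissible path. Define
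$$
\begin{aligned}
b(x)&=Ax_n+\tfrac18\sqrt{1+\|x'\|^2},\\
b^*&=b+\chi_1(\rho)\psi(t),\\
V&=(1-\chi(\rho))\,b^*-\chi(\rho)\,(t+12A).
\end{aligned}
$$
Let $U_\pi=b+\eta(t-T)(V-b)$ in the tube, and $U_\pi=b$ elsewhere. The correction is supported in the closed set $\{t\le T-\frac14,\ \rho\le2\delta\}$, so $U_\pi$ is smooth.

On $\Omega_N$, both $b$ and $t$ lie in $[0,CHN]$, and (i) follows from the product rule. Extending the path changes the function only in the part $t\ge T-\frac12$ of the new tube. Each point of this part is at distance less than $2$ from an added vertex, which proves (iii).

**Absence of stationary points.** Let $x\in\Omega_N$ satisfy $\|x-a_T\|>1$. If $x$ is in the tube, then $t<T-\frac12$, and $U_\pi=V$ near $x$. Note that $\|\nabla b^*\|\le2A$.

If $x$ is outside the inner tube $\{\rho<\delta\}$, then $\partial_nU_\pi(x)\ge A/2$. If $\rho<\delta$, put $\tau=\Gamma'(t)$. By (10),
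$$
\partial_\tau b^*\ge A\mu-\tfrac18+\tfrac12(1-\mu)-2H\mu\ge\tfrac38,
\qquad
\partial_\tau V=(1-\chi)\partial_\tau b^*-\chi\omega .
$$
There are three cases.

**(a)** If $\chi\le\frac1{10}$, then $\partial_\tau V\ge\frac9{10}\cdot\frac38-\frac15>\frac18$.

**(b)** If $1-\chi\le\frac1{10A}$, then $\partial_\tau V\le\frac15-\frac9{20}=-\frac14$.

**(c)** Otherwise, we differentiate in the direction $y/\rho$. By (11) and $b^*+t\ge0$,
$$
\partial_\rho V=(1-\chi)\partial_\rho b^*+|\chi'|(b^*+t+12A)\ge10A(1-\chi)\ge1 .
$$

It remains to take the constraints into account. Suppose first that $x_n>0$. If $x$ is in the inner tube, it is an interior point of $\Omega_N$. If it is not, then $-e_n$ is a feasible descent direction.

Suppose now that $x_n=0$. The tube meets this face vertically, with $t=\psi=0$ and $\rho=\|x'\|$. In case (b), the direction $\tau=e_n$ is feasible. In case (c), the direction $-x'/\|x'\|$ is feasible. At all other points of the face we have $\chi(\|x'\|)\le\frac1{10}$, and so $\|x'\|\ge\delta/2$. There the derivative in the direction $x'/\|x'\|$ is at least
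$$
\frac9{80}\cdot\frac{\|x'\|}{\sqrt{1+\|x'\|^2}}\ge\frac\delta{20},
$$
and $-x'/\|x'\|$ is again feasible.

In every case we have found a feasible direction $e$ with $\|e\|\le1$ and $\langle\nabla U_\pi(x),e\rangle\le-\delta/20$. At a $c_0$-stationary point this product is at least $-c_0\sqrt n$. So (ii) holds with $c_0=\delta/(40\sqrt n)$. ∎

Let $\Phi$ be the homothety of ratio $4N$ that maps $\Omega$ onto $\Omega_N$. By (i),
$$
f_\pi=\frac{U_\pi\circ\Phi}{C_0HN(4N)^r}\in\mathcal F_r(\Omega).
$$
Put $c_1=c_0/(4^{r-1}C_0)$. If
$$
\epsilon\le\frac{c_1}{HN^r},\tag{12}
$$
then $\Phi$ maps every $\epsilon$-stationary point of $(f_\pi,\Omega)$ to within distance $1$ of the end of $\pi$. From now on we view trajectories in $\Omega_N$, where lengths are multiplied by $4N$.

### 5.2 Routes and phases

Let $N$ be large. Put $I_j=[-N,-N/2]$ for even $j$, and $I_j=[N/2,N]$ for odd $j$. Define
$$
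Y_j=\mathbb Z^d\cap\big(I_j\times[-N,N]^{d-1}\big),\qquad\Sigma_j=\{x\in\mathbb R^n:x_1\in I_j\}.
$$
For $y,y^+\in\mathbb Z^d\cap[-N,N]^d$, the *route* $\mathcal R(y,y^+)$ moves from $y$ to $y^+$ by adjusting the coordinates $d,d-1,\dots,1$ in this order. It is self-avoiding and has at most $2dN$ steps. Its last segment is called the *crossing*. The rest of the route keeps the first coordinate of $y$.

For any $a\in\mathbb Z^d$, we have the following estimates.

**(P1)** If $y$ is fixed and $y^+$ is uniform on $Y_j$, then $a$ lies on the crossing with probability at most $N^{2-n}$. Also, $y^+=a$ with probability at most $2N^{1-n}$.

**(P2)** If $y$ and $y^+$ are independent and uniform on $Y_{j-1}$ and $Y_j$, then $a\in\mathcal R(y,y^+)$ with probability at most $2dN^{2-n}$.

Indeed, membership in a given segment prescribes $d-1$ independent coordinates. The first coordinate takes at least $N/2$ values, and each of the others takes $2N+1$.

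Our paths are built from *legs*. Put $y_0=0$ and $z_0=0$. Given $y_j\in Y_j$ and heights $1\le z_1\le z_2\le\cdots$, leg $j$ climbs vertically from the end of the previous leg to layer $z_j$. It then follows $\mathcal R(y_{j-1},y_j)$ in that layer. The first $j$ legs form the path $\pi_j$.

A trajectory *sees* a vertex if it comes within distance $2$ of it. By Lemmas 2.1 and 5.1, extending an admissible path admissibly through unseen vertices does not change the trajectory so far. Under (12), a trajectory that has not seen the last vertex has met no $\epsilon$-stationary point.

A curve of length $s\ge1$ sees at most $Cs$ vertices. Hence there is $\kappa\in(0,\frac18]$, depending only on $n$, such that a curve of length $\kappa N$ sees at most $N/8$ vertices. Put $s_i=i\kappa N$, and call the arc-length interval $[s_{i-1},s_i]$ *phase $i$*.

Every point is at distance at least $N/2$ from one of the two slabs $\Sigma_0,\Sigma_1$. We call such a slab *far* from the point. A phase sees no vertex of a slab that is far from its starting point.

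### 5.3 Deterministic algorithms

**Theorem 5.1.** *Let $n\ge3$, $r\ge2$, $\Omega=[-1,0]^n$, $\lambda_2=0$ and $x^0\in\Omega$, and let $\epsilon>0$ be sufficiently small in terms of $n$ and $r$. For every deterministic algorithm there is $f\in\mathcal F_r(\Omega)$ such that $X_f(s)$ is not $\epsilon$-stationary for any $s\le c\,\epsilon^{-(n-2)/(n+r-2)}$.*

*Proof.* Put $\sigma=1/(128d)$, $H=5dN^{n-2}$ and $P=\lfloor c_2N^{n-2}\rfloor$, where $c_2>0$ is a small constant. We build a path whose end stays unseen for $P$ phases.

A *state* consists of a path $\pi_j$, a chosen next layer $z_{j+1}\ge z_j$, and a set $Z$ of forbidden vertices. The set $Z$ consists of the vertices seen so far and all vertices of $\pi_j$ except the last. Let $Z_z\subseteq\mathbb Z^d$ be its slice in layer $z$. The state is *$\theta$-safe* if

**(S1)** $Z$ contains no vertex $(y_j,z)$ with $z\ge z_j$;

**(S2)** for $y^+$ uniform on $Y_{j+1}$, the route $\mathcal R(y_j,y^+)$ meets $Z_{z_{j+1}}$ with probability at most $\theta$.

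The initial state has $j=0$, $Z=\emptyset$ and $z_1=1$, and it is $0$-safe.

**Adding a leg.** Suppose that the state is $\frac14$-safe and $|Z|\le\sigma N^{n-1}$. We show that a leg avoiding $Z$ can be added so that the new state is $\frac18$-safe.

Call a layer $z$ *heavy* if $|Z_z|>\sigma N^{n-2}$. Let $z_{j+2}$ be the lowest layer that is not heavy and satisfies $z_{j+2}\ge z_{j+1}$. If $n=3$, we require $z_{j+2}>z_{j+1}$ instead. Choose $y_{j+1}$ uniformly in $Y_{j+1}$, and consider three bad events.

1. The route $\mathcal R(y_j,y_{j+1})$ meets $Z_{z_{j+1}}$. By (S2), this has probability at most $\frac14$.
2. The vertical line over $y_{j+1}$ meets $Z$. By (P1), this has probability at most $2\sigma\le\frac14$.
3. A route from $y_{j+1}$ to a uniform point of $Y_{j+2}$ meets $Z_{z_{j+2}}$ with conditional probability greater than $\frac1{16}$. By (P2) and Markov's inequality, this has probability at most $32d\sigma=\frac14$.

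Fix $y_{j+1}$ outside these events. The new leg avoids $Z$, the path stays self-avoiding, and (S1) holds for the new state.

If $z_{j+2}>z_{j+1}$, updating $Z$ does not affect layer $z_{j+2}$. Otherwise $n\ge4$, and the update adds at most $2dN$ vertices to that layer. None of them has the first coordinate of $y_{j+1}$, so the next route can meet them only on its crossing. By (P1), they raise the probability in (S2) by at most $2dN^{3-n}\le\frac1{16}$. The new state is therefore $\frac18$-safe.

**Running a phase.** Before each phase, add one or two legs, so that the slab $\Sigma_j$ containing the end of the path is far from the algorithm's position. The past trajectory does not change. Now run the phase on $f_{\pi_j}$. It adds at most $N/8$ vertices to $Z$, all outside $\Sigma_j$. So (S1) persists, and by (P1) the probability in (S2) grows by at most $N^{3-n}/8\le\frac18$. The state is again $\frac14$-safe.

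**Admissibility.** During $P$ phases we add at most $2P$ legs. As long as all heights are at most $2N$,
$$
|Z|\le P\big(\tfrac N8+4dN\big)+2N\le\sigma N^{n-1},
$$
provided that $c_2$ is small and $N$ is large. There are then fewer than $N$ heavy layers, and a heavy layer stays heavy. Every positive layer below the next chosen one is heavy or, if $n=3$, was chosen earlier. So the next height is at most $N$ if $n\ge4$, and at most $N+2P\le2N$ if $n=3$. By induction, both bounds hold throughout.

When a layer is chosen for the last time, it is not heavy, and at most two more routes are then placed in it. It thus carries at most $\sigma N^{n-2}+4dN\le H$ horizontal steps. Hence all paths used are $H$-admissible.

By (S1), the end of the final path is unseen after $P$ phases. In $\Omega$, these phases have length $\kappa P/4\ge cN^{n-2}$. The largest $N$ satisfying (12) is at least $c\,\epsilon^{-1/(n+r-2)}$, which proves the theorem. ∎

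### 5.4 Randomized algorithms

**Theorem 5.2.** *Under the assumptions of Theorem 5.1, for every randomized algorithm there is $f\in\mathcal F_r(\Omega)$ such that, with probability at least $\frac12$, $X_f(s)$ is not $\epsilon$-stationary for any $s\le c\,\epsilon^{-(n-2)/(n+2r-2)}$.*

*Proof.* Let $N$ be a large perfect square. Put
$$
H=2dN^{n/2-1},\qquad P=\lfloor c_2N^{n/2-1}\rfloor,\qquad J=2P+1,
$$
where $c_2>0$ is small. Choose $y_j\in Y_j$, $1\le j\le J$, independently and uniformly. The heights are defined as follows.

- If $n\ge4$, let $G=N^{n/2-2}$ and $z_j=\lceil j/G\rceil$. Each layer carries at most $G$ routes.
- If $n=3$, let $z_j-5(j-1)\sqrt N$ be uniform on $\{1,\dots,\sqrt N\}$, independently of everything else. We modify leg $j$ by inserting one upward step after every $\sqrt N$ steps of its route. The resulting staircase has heights in $(5(j-1)\sqrt N,\,5j\sqrt N]$.

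In both cases, $\pi_J$ is $H$-admissible as soon as it is self-avoiding.

**Self-intersections.** For $n=3$ there are none. For $n\ge4$, consider two routes with indices $j<k$ in the same layer. If $k\ge j+2$, they are independent, and by (P2) they meet with probability at most $CN^{3-n}$. If $k=j+1$, the part of route $k$ before its crossing meets route $j$ only at their junction. Then (P1) gives the same bound for any further meeting. There are at most $JG$ such pairs, so
$$
\mathbb P(\pi_J\text{ is not admissible})\le CJGN^{3-n}\le Cc_2.\tag{13}
$$

**The future is spread out.** We claim that for $j\ge1$ and every vertex $a\notin\Sigma_j$,
$$
\mathbb P\big(a\text{ lies on one of the legs }j+1,\dots,J\ \big|\ \text{the first }j\text{ legs}\big)\le CN^{-n/2}.\tag{14}
$$
Leg $j+1$ stays in $\Sigma_j$ until its crossing, to which (P1) applies. The later routes are independent of the first $j$ legs, and (P2) applies to them. Hence each of these routes contains the horizontal projection of $a$ with conditional probability at most $2dN^{2-n}$.

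For $n\ge4$, at most $G$ legs add vertices in the layer of $a$, and (14) follows.

For $n=3$, at most one staircase can reach the height of $a$. Given its route, at most two values of its initial height make it pass through $a$. It therefore contributes at most $CN^{-1}N^{-1/2}$. By (P1), the initial climbs of the legs $j+2,\dots,J$ contribute at most $2JN^{-2}\le CN^{-3/2}$. This proves (14).

**Comparison with truncated paths.** Fix the seed of the algorithm. Let $X_j$ be its trajectory on $f_{\pi_j}$. If $j=0$ or $\pi_j$ is not admissible, let $X_j$ stay at the initial point.

Put $j_0=0$. For $1\le i\le P$, let $j_i$ be the first index in $\{j_{i-1}+1,j_{i-1}+2\}$ for which $\Sigma_{j_i}$ is far from $X_{j_{i-1}}(s_{i-1})$. Let $V_i$ be the set of vertices outside $\Sigma_{j_i}$ that $X_{j_i}$ sees in phase $i$.

The event $\{j_i=j\}$ is determined by the first $j$ legs, and on this event so is $V_i$. Since $|V_i|\le N/8$, estimate (14) gives
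$$
\mathbb P\big(\text{for some }i\le P,\text{ a leg of index greater than }j_i\text{ meets }V_i\big)\le CPN^{1-n/2}\le Cc_2.\tag{15}
$$
For small $c_2$, with probability at least $\frac12$ neither of the events in (13) and (15) occurs. Assume this. We prove the following statement by induction on $i$:

*in the phases $1,\dots,i$, the trajectory $X_{j_i}$ sees no vertex added after leg $j_i$.*

The statement is empty for $i=0$. If it holds for $i-1$, then $X_{j_i}=X_{j_{i-1}}$ on $[0,s_{i-1}]$. So $X_{j_i}$ starts phase $i$ far from $\Sigma_{j_i}$, and in this phase it sees only vertices of $V_i$. These avoid the later legs, which completes the induction.

Taking $i=P$, we get $X_J=X_{j_P}$ on $[0,s_P]$. As $j_P<J$, the trajectory $X_J$ does not see the end of $\pi_J$ during the first $P$ phases.

For each seed, this happens with probability at least $\frac12$ over the path. By Fubini's theorem, for some admissible path it happens with probability at least $\frac12$ over the seed. In $\Omega$, the $P$ phases have length $\kappa P/4\ge cN^{n/2-1}$. The largest perfect square $N$ satisfying (12) is at least $c\,\epsilon^{-2/(n+2r-2)}$, and the theorem follows. ∎

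**Corollary 5.1.** *The bounds (3) and (4) hold for all integers $n,r\ge2$ and all $0<\epsilon\le1/2$.*

*Proof.* The upper bounds follow from Theorems 4.1 and 4.2 and Remark 1, because both exponents increase with $m$ and $m\le n$. For $n\ge3$ and small $\epsilon$, the lower bounds follow from Theorems 5.1 and 5.2. In the remaining cases a constant lower bound suffices. Take $\Omega=[-1,0]^n$, $\lambda_2=0$, $x^0=0$ and $f(x)=x_1$. Every $\epsilon$-stationary point then has $x_1=-1$, so the length is at least $1$. ∎

**Remark 2.** Theorems 5.1 and 5.2 do not use the requirement $F(x)\le F(x^0)$. With this requirement, their lower bounds on the length also hold for every sufficiently small fixed $\lambda_2>0$, and so for the $\ell_0$ penalty itself.

To see this, take $x^0=\Phi^{-1}(0)$, so that $f_\pi(x^0)<0$. In $\Omega$, the tube lies in $[-1,-\frac18]^n$, and $f_\pi\ge0$ outside the tube. Fix a nonnegative $g\in\mathcal F_r(\Omega)$ that vanishes on $[-1,-\frac1{16}]^n$ and equals a constant $\bar c>0$ wherever some coordinate is zero. Let $f=(f_\pi+g)/2$ and $\lambda_2\le\bar c/(2n)$. A point with $F(x)\le F(x^0)<n\lambda_2$ has no zero coordinate, so $f(x)<0$ and $x$ lies in the tube. There, $\epsilon$-stationarity for problem (1) is $2\epsilon$-stationarity for $(f_\pi,\Omega)$.

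Some restriction on $\lambda_2$ is needed on this box, since for large $\lambda_2$ the origin solves the problem.

## 6 Conclusion

We have determined the price of accuracy, measured in trajectory length, for problem (1) with a smooth nonconvex loss on a bounded box of fixed dimension. The optimal exponent of $1/\epsilon$ is $(n-2)/(n+r-2)$ for deterministic algorithms and $(n-2)/(n+2r-2)$ for randomized ones. Both are attained by short runs of a dry friction method combined with an exploration that shrinks a trap.

Without convexity or the KŁ property, a worst-case length bound independent of the accuracy is therefore possible in the plane and impossible from dimension three on. The order $1/\epsilon$ in (2) cannot be replaced by a smaller power valid in all dimensions. We leave open whether a logarithmic factor is needed in (4), and how the constants depend on $n$.

## References

[1] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16 (2005), 531–547.

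[2] S. Adly. Dry-friction inertial dynamics with implicit Hessian-driven damping: finite-time stabilization, shadowing, and proximal discretization. arXiv:2608.22612.

[3] S. Adly, H. Attouch. Finite convergence of proximal-gradient inertial algorithms combining dry friction with Hessian-driven damping. *SIAM J. Optim.* 30 (2020), 2134–2162.

[4] D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.* 11 (1983), 403–413.

[5] H. Attouch, J. Bolte, B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods. *Math. Program.* 137 (2013), 91–129.

[6] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke. Chasing nested convex bodies nearly optimally. *Proc. ACM–SIAM Symposium on Discrete Algorithms*, 2020.

[7] S. Bubeck, D. Mikulincer. How to trap a gradient flow. *Proc. Conference on Learning Theory*, 2020.

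[8] A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. *J. Geom. Anal.* 25 (2015), 1211–1239.

[9] C. Gupta, S. Balakrishnan, A. Ramdas. Path length bounds for gradient descent and flow. *J. Mach. Learn. Res.* 22 (2021), 1–63.

[10] A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *Proc. Conference on Learning Theory*, 2023.

[11] C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. arXiv:2303.03534.

[12] D. C. Llewellyn, C. Tovey, M. Trick. Local optimization on graphs. *Discrete Appl. Math.* 23 (1989), 157–178.

[13] P. Manselli, C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata* 38 (1991), 211–227.

[14] P. Mattila. Orthogonal projections, Riesz capacities, and Minkowski content. *Indiana Univ. Math. J.* 39 (1990), 185–198.

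[15] E. K. Ryu. Nesterov flow may travel infinitely long to converge to a minimizer. arXiv:2604.06651.

[16] S. A. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.* 3 (1993), 60–80.

[17] F. Wu, J. Wei, W. Bian. Extrapolated hard thresholding algorithms with finite length for composite $\ell_0$ penalized problems. arXiv:2501.08719.

[18] S. Zhang. Tight bounds for randomized and quantum local search. *SIAM J. Comput.* 39 (2009), 948–977.

[19] Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. Preprint, arXiv:2612.42959.
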